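# The price of a strict cost constraint in multi-armed bandits with unknown unbounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent samples from populations with unknown reward and cost distributions, one of which is known to be free. Its expected total cost must stay within budget after every period, for all distributions in a given class. If the class of cost distributions is closed under stochastic decrease, we prove that a consistent policy of this kind exists for every budget exactly when the class is uniformly integrable. If the class is given by a bound on the $p$-th moment, $1<p<2$, we determine the optimal regret of such policies at every nondegenerate instance. It is $(\kappa+o(1))n^{2-p}$ with an explicit $\kappa$, and one policy attains it at all these instances. The constant can be positive even when the true costs are deterministic. For $p\ge2$, regret arbitrarily close to logarithmic is attainable at nondegenerate instances.

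**Contents**

Introduction
1. Multi-Armed Bandit with unknown sampling costs
2. Asymptotic cost constraint
3. Strict cost constraint
4. Reserve Block Policy
5. Optimality of RBP
6. Conclusion

## Introduction

In a multi-armed bandit problem with sampling costs, an agent receives a fixed budget in every period and spends it on samples from populations with unknown rewards. The budget can be enforced in two ways. An *asymptotic* constraint restricts only the long-run expected cost. A *strict* constraint restricts the expected total cost after every period, whatever the true distributions are. This paper asks how much reward the strict constraint forces the agent to give up.

In 1952 Robbins [1] showed that forced sampling along sparse sequences gives the optimal long-run reward when there are no costs. In 2012 Burnetas and Kanavetas [2] extended this to the asymptotic constraint and proposed the strict one for further study. In 2023 Hulst [3] used blocks of periods to obtain the same conclusion under the strict constraint, assuming only finite means. Burnetas, Kanavetas and Katehakis [4, 5] attained the optimal logarithmic regret in parametric models. In all these works the costs are known, and strictness is nearly free.

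Unknown *bounded* costs are also well studied. Liu, Li, Shi and Ying [6] obtain regret $\tilde O(\sqrt n)$ and meet the constraint in expectation after an initial period. Kumar and Kleinberg [7] and Elumar, Tekin and Yağan [8] obtain logarithmic regret under separation assumptions, even with the constraint imposed on every sample path.

Many costs, such as treatment expenses or running times, have no useful upper bound. A constraint on every sample path is then impossible, while the constraint in expectation still makes sense. Earlier results might suggest that little changes. Heavy-tailed *rewards* allow logarithmic regret under any moment bound of order $p>1$ (Bubeck, Cesa-Bianchi and Lugosi [9]). So do costs with more than two moments when sampling stops once a total budget is spent (Cayci, Eryilmaz and Srikant [10]).

We show that strictness has a price that can be computed exactly. We allow several resources, and assume one free population and finite mean rewards.

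- Under the asymptotic constraint, finite mean costs suffice for consistency. Under the strict constraint, for classes closed under stochastic decrease, consistency is possible for every budget if and only if the costs are uniformly integrable (Theorem 1).
- Suppose the agent knows that the $p$-th moments of the costs are at most $M$, with $1<p<2$. At every nondegenerate instance, the optimal regret of strictly feasible consistent policies is $(\kappa+o(1))n^{2-p}$, where
$$\kappa=\frac{(p-1)^{p-1}}{p^p}\sum_j\lambda_j\Big(\frac{b_j}{2}\Big)^{1-p}\sum_{i\ge1}x_i^*\big(M-\mathbb E_iY_j^p\big).\tag{1}$$
Here $x^*$ is the optimal mixture, and $Y_j$, $b_j$ and $\lambda_j$ are the cost, budget and dual price of resource $j$. One policy attains this without knowing the horizon (Theorems 2 and 3).
- If $p\ge2$, regret $O(\varphi(n)\log n)$ is attainable at all nondegenerate instances, for any prescribed $\varphi\uparrow\infty$ (Theorem 3).

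Eq. 1 has an insurance interpretation. For each sample, the agent must set aside the largest fair premium, compatible with its data, for the part of a cost that exceeds *half the budget received so far*. It must do so even if no such cost ever occurs.

The use of rare large observations in lower bounds goes back to Bahadur and Savage [11]. Truncated means are taken from robust bandit policies [9, 12], and sparse sampling and blocks from [1–4]. The threshold $p=2$ parallels the second-moment condition for finite mean waiting times in queues [13].

Chapter 1 defines the model and Chapter 2 treats the asymptotic constraint. Chapter 3 establishes the limits imposed by the strict constraint. Chapter 4 constructs a policy, and Chapter 5 proves that it reaches these limits.

## 1 Multi-Armed Bandit with unknown sampling costs

### 1.1 Model description

There are populations $0,1,\dots,k$, with $k\ge1$, and $d$ resources. Samples from population $i$ are independent pairs $(X,Y)\in\mathbb R\times[0,\infty)^d$ with law $f_i$. The reward $X$ and the cost vector $Y$ are observed after the selection and may depend on each other. The budget per period is $b\in(0,\infty)^d$, and $b_*=\min_jb_j$.

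**Assumption 1** *All rewards and costs have finite means, and population $0$ has cost zero.*

Let $\mathcal P$ be a nonempty class of laws on $[0,\infty)$ with finite means. We write $F(\mathcal P)$ for the set of instances $f=(f_0,\dots,f_k)$ that satisfy Assumption 1 and in which the law of each $Y_j$ under each $f_i$, $i\ge1$, lies in $\mathcal P$. The class defined by $\mathbb E_iY_j^p\le M$, with $M>0$, is denoted by $F_{p,M}$.

Put $\mu_i=\mathbb E_iX$ and $c_{ij}=\mathbb E_iY_j$. A *mixture* is a probability vector $x$ on the populations. Its mean cost $cx$ has components $\sum_ic_{ij}x_i$. We use $|\cdot|$ for the largest absolute entry and $\|\cdot\|$ for the $\ell^1$ norm.

### 1.2 Complete information

An agent who knows $f$ solves the linear program (LP)
$$z^*=\max\{\mu\cdot x:\ x\text{ a mixture},\ cx\le b\}.$$
By duality there is $\lambda\ge0$ such that $\Delta_i=z^*+\lambda\cdot(c_i-b)-\mu_i\ge0$ for all $i$. Every mixture satisfies
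$$z^*-\mu\cdot x=\sum_i\Delta_ix_i+\lambda\cdot(b-cx).\tag{2}$$

**Definition 1 (Nondegeneracy)** *An instance is nondegenerate if the LP has a unique solution $x^*$, and its support $I^*$ and set of tight constraints $J^*$ satisfy $|I^*|=|J^*|+1$.*

In that case standard LP theory gives three facts. The equations $\sum_{i\in I^*}x_i=1$ and $(cx)_j=b_j$, $j\in J^*$, form a nonsingular system in $(x_i)_{i\in I^*}$. The vector $\lambda$ is unique and vanishes outside $J^*$, and $\Delta_i=0$ on $I^*$. All nearby $(\mu,c)$ are nondegenerate with the same $I^*$ and $J^*$.

### 1.3 Adaptive policy

In period $t$ a policy selects population $A_t$ from a mixture $x_t$ that depends on the past. Let $T_i(n)$ be the number of samples from population $i$ in the first $n$ periods. Let $S_n$ be the total reward and $C_n$ the total cost vector. The *regret* is $R_n(f)=nz^*-\mathbb E_fS_n$.

**Definition 2 (Consistency)** *A policy is consistent on $F$ if, for every $f\in F$, almost surely $S_n/n\to z^*$ and $\limsup C_n/n\le b$.*

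The second condition excludes policies that overspend forever on some paths and make up for it on others. Unlike [2, 3], we treat feasibility as a separate property.

**Lemma 1** *Suppose that, almost surely, estimates of $(\mu,c)$ converge to the true values, and $\|x_t-\tilde x_t\|\to0$ outside a set of periods of density zero, where $\tilde x_t$ solves the estimated LP. Then both limits in Definition 2 hold. Conversely, if these limits hold and $x^*$ is unique, then $T(n)/n\to x^*$ almost surely.*

*Proof.* The strong laws for independent samples and for bounded martingale differences show that
$$S_n-\mu\cdot T(n),\qquad C_n-cT(n),\qquad T(n)-\sum_{t\le n}x_t$$
are all $o(n)$ almost surely.

The LP value is continuous in $(\mu,c)$. Indeed, if the costs change by $\varepsilon$, moving a fraction $\varepsilon/b_*$ of a mixture to population $0$ restores feasibility. Every limit point of $\tilde x_t$ is therefore optimal, which gives the first claim. For the converse, every limit point of $T(n)/n$ is feasible and has value $z^*$. ∎

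## 2 Asymptotic cost constraint

**Definition 3 (Asymptotic feasibility)** *A policy is asymptotically feasible on $F$ if $\limsup_n\mathbb E_fC_n/n\le b$ for all $f\in F$.*

Under this constraint the method of [2] handles unknown costs directly.

**Proposition 1** *One policy is asymptotically feasible and consistent on all instances satisfying Assumption 1.*

*Proof.* In periods that are perfect squares, sample the populations in rotation. In other periods, use a solution of the LP based on the sample means, taking these to be zero when there are no data. The sample means converge, so Lemma 1 gives consistency. The variables $cT(n)/n$ are bounded and have expectation $\mathbb EC_n/n$, so Fatou's lemma gives asymptotic feasibility. ∎

## 3 Strict cost constraint

We now impose the constraint of [3, Definition 7].

**Definition 4 (Strict feasibility)** *A policy is strictly feasible on $F$ if $\mathbb E_fC_n\le nb$ for all $n$ and all $f\in F$.*

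For such a policy, Eq. 2 gives
$$R_n(f)\ge\sum_j\lambda_j\,(nb_j-\mathbb E_fC_{n,j}),\tag{3}$$
and every term is nonnegative. If $F=\{f\}$, sampling from $x^*$ is strictly feasible and has regret zero. Any unavoidable regret is therefore due to incomplete information.

When all mean costs are at most $K>0$, we use the *safe mixture* $s$. It gives weight
$$s_*=\frac{\min\{1,b_*/(2K)\}}{k+1}$$
to each $i\ge1$ and the rest to population $0$. All its weights are at least $s_*$, and $cs\le b/2$.

### 3.1 Existence of consistent policies

Call $\mathcal P$ *monotone* if it contains every law that is stochastically smaller than one of its members. Upper bounds on moments, tails or quantiles all give monotone classes.

**Theorem 1** *Let $\mathcal P$ be monotone. A strictly feasible and consistent policy on $F(\mathcal P)$ exists for every budget $b$ if and only if*
$$\Pi(r):=\sup_{Q\in\mathcal P}\mathbb E_Q[Y;\,Y>r]\longrightarrow0\quad\text{as }r\to\infty.$$

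*Proof.* Suppose the condition fails. Then there are $a>0$ and laws $Q_r\in\mathcal P$ with $\mathbb E_{Q_r}[Y;Y>r]\ge a$. Replace all values at most $r$ by zero. Replace the remaining values by zero with a probability chosen to make the mean exactly $a$. The resulting law lies in $\mathcal P$ and is nonzero with probability at most $a/r$.

Let $f$ have all costs zero, reward $1$ for population $1$, and reward $0$ otherwise. Let $g_r$ differ from $f$ only in that the first cost of population $1$ has the law just constructed. Strict feasibility gives $a\,\mathbb E_{g_r}T_1(n)\le nb_1$. The laws of the first $n$ periods under $f$ and $g_r$ differ by at most $na/r$ in total variation. Letting $r\to\infty$ gives $\mathbb E_fS_n/n\le b_1/a$. Since $z^*(f)=1$, the policy is not consistent if $b_1<a$.

Conversely, suppose $\Pi(r)\to0$. Then the means are bounded by some $K$. Sample from $s$ in square periods, and use only these samples for estimation. In any other period $t$, estimate $\mu_i$ by its sample mean. For $i\ge1$, estimate $c_{ij}$ by
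$$\big(\text{sample mean of }Y_j1\{Y_j\le t^{1/16}\}\big)+t^{-1/16}+\Pi(t^{1/16}).$$
By the Chernoff and Hoeffding inequalities, all truncated sample means are within $t^{-1/16}$ of their expectations, except with probability at most $\varepsilon_t=K_1\exp(-K_2t^{1/4})$. The positive constants $K_1,K_2$ do not depend on $f$. Outside this event the cost estimates are upper bounds.

Solve the estimated LP and move a fraction $w_t=\min\{1,K\varepsilon_t/b_*\}$ of the solution to population $0$. The expected cost of resource $j$ in period $t$ is at most $(1-w_t)(b_j+K\varepsilon_t)\le b_j$, so the policy is strictly feasible. The estimates converge by the strong law and the Borel–Cantelli lemma. Lemma 1 gives consistency. ∎

In particular, the result of [3] does not extend to unknown costs with finite means, even if a bound on those means is known.

### 3.2 The necessary reserve

Now fix $p>1$. Put
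$$\gamma_p=\frac{(p-1)^{p-1}}{p^p},\qquad \eta_{ij}=M-\mathbb E_iY_j^p\quad(i\ge1),\qquad\eta_{0j}=0.$$
Differentiation shows that, for $r>0$,
$$\max_{y>r}\frac{y-r}{y^p}=\gamma_pr^{1-p},\quad\text{attained at }y=\frac{pr}{p-1}.\tag{4}$$

The unused moment $\eta_{ij}$ could hide a rare cost of order $n$. The next lemma bounds the budget that must be left unspent against it.

**Lemma 2** *Let $1<p<2$ and let the policy be strictly feasible on $F_{p,M}$. For each $f\in F_{p,M}$, resource $j$ and constant $a>0$,*
$$nb_j-\mathbb E_fC_{n,j}\ \ge\ (an)^{-p}\,\mathbb E_f\Big[an\sum_{t\le n}\eta_{A_tj}-\sum_{r<t\le n}\eta_{A_rj}\,c_{A_tj}\Big]-o(n^{2-p}).$$

*Proof.* Put $y=an$ and $q_i=\eta_{ij}y^{-p}$, with $n$ so large that $q_i\le1$. Define $g_i$ by drawing from $f_i$ and, independently with probability $q_i$, replacing $Y_j$ by $y$. Then $g\in F_{p,M}$, and its mean costs for resource $j$ are $c_{ij}+q_i(y-c_{ij})$.

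Couple the runs under $f$ and $g$ so that they agree until the first replacement. Given the run under $f$, the probability of no replacement before period $t$ is $\prod_{r<t}(1-q_{A_r})\ge1-\sum_{r<t}q_{A_r}$. Costs are nonnegative, so feasibility under $g$ gives
$$nb_j\ge\sum_{t\le n}\mathbb E_f\Big[\big(c_{A_tj}+q_{A_t}(y-c_{A_tj})\big)\Big(1-\sum_{r<t}q_{A_r}\Big)\Big].$$
Expand the product. The terms not shown in the lemma sum to $O(n^{1-p}+n^{3-2p})$, which is $o(n^{2-p})$. ∎

**Theorem 2** *Let $1<p<2$, let the policy be strictly feasible on $F_{p,M}$, and let $f\in F_{p,M}$.*

*(a) If $z^*<\max_i\mu_i$ and $\eta_{ij}>0$ for all $i\ge1$ and all $j$, then $\liminf R_n(f)/n^{2-p}>0$.*

*(b) If the policy is consistent and $f$ is nondegenerate, then $\liminf R_n(f)/n^{2-p}\ge\kappa(f)$, with $\kappa$ as in Eq. 1.*

*Proof.* (a) Some $\lambda_j$ is positive, since otherwise $\Delta_i\ge0$ would give $z^*\ge\max_i\mu_i$. Constraint $j$ is then tight, so $\bar c=\max_ic_{ij}>0$. Take $a=2\bar c$ in Lemma 2. The expectation there is at least
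$$\bar cn\,\mathbb E\sum_{t\le n}\eta_{A_tj}\ \ge\ n\,\big(\min_{i\ge1}\eta_{ij}\big)\,\mathbb EC_{n,j}.$$
If $\mathbb EC_{n,j}\ge nb_j/2$, the unspent budget is therefore at least a positive multiple of $n^{2-p}$ for large $n$. Otherwise it exceeds $nb_j/2$. Apply Eq. 3.

(b) Let $j\in J^*$ and $H_j=\sum_ix_i^*\eta_{ij}$. By Lemma 1, $T(n)/n\to x^*$ almost surely. Summation by parts gives, almost surely,
$$\frac1n\sum_{t\le n}\eta_{A_tj}\to H_j,\qquad\frac1{n^2}\sum_{r<t\le n}\eta_{A_rj}\,c_{A_tj}\to\frac{H_jb_j}{2}.$$
Both sequences are bounded, so their expectations converge too. Lemma 2 yields
$$\liminf\frac{nb_j-\mathbb EC_{n,j}}{n^{2-p}}\ge H_j\,\frac{a-b_j/2}{a^p}.$$
Maximize over $a$ using Eq. 4, and apply Eq. 3. ∎

The factor $1/2$ has a simple origin. A large cost arrives, on average, halfway through the $n$ periods, and only the remaining budget can be saved in response.

## 4 Reserve Block Policy

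Let $1<p\le2$ and take $K=M^{1/p}$ in the safe mixture. To match Theorem 2, a policy must do three things:

1. build up exactly the reserve found above;
2. stop spending as soon as it sees a very large cost;
3. follow the estimated LP without its estimation errors causing a comparable expected loss or overdraft.

The policy has a clock $t=1,2,\dots$. Stage $m\ge0$ consists of the clock periods $N\le t<2N$, where $N=2^m$. Some extra periods are inserted at deterministic positions and do not advance the clock.

### 4.1 Sampling block

Fix a nondecreasing unbounded function $\varphi\ge1$. Before stage $m\ge1$, insert a *sampling block* of $h_m=\min\{m,\lceil\varphi(2^m)\rceil\}$ periods that use $s$. Put
$$\ell=\ell_m=\frac{h_1+\dots+h_m}{m},\qquad\delta=\delta_m=\frac1{\log(1+\ell_m)}.$$
Then $\delta_m\downarrow0$ and $\delta_{m-1}/\delta_m\to1$. Every fixed power of $1/\delta$ is $N^{o(1)}$.

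From all sampling blocks so far, compute for each population the sample means of
$$X1\{|X|\le\ell^{1/8}\},\qquad Y_j1\{Y_j\le\ell^{1/8}\},\qquad Y_j^p1\{Y_j\le\ell^{1/8}\}.$$
Call them $\tilde\mu_i$, $\tilde c_{ij}$ and $\tilde M_{ij}$, with value zero if there are no data. For $i\ge1$, let $\tilde\eta_{ij}$ be $M-\tilde M_{ij}+\ell^{-1/8}$ clipped to $[0,M]$. Put $\tilde\eta_{0j}=0$.

Let $\tilde x$ be an optimal vertex of the LP for $(\tilde\mu,\tilde c)$, with support $I$ and tight constraints $J$. The *reserve rate* in period $t$ of the stage is
$$\beta_j(t)=(2-p)\,\gamma_p\Big(\frac{b_jt}{2}\Big)^{1-p}\sum_i\tilde x_i\tilde\eta_{ij}.\tag{5}$$

We also need a condition number. Let $L$ be the least positive integer with the following properties, and put $L=\infty$ if there is none.

- $|I|=|J|+1$, and $\tilde x_i\ge1/L$ for $i\in I$.
- Whenever $|c'-\tilde c|\le1/L$ and $|b'-b|\le1/L$, the equations $\sum_ix_i=1$ and $(c'x)_j=b'_j$, $j\in J$, have a unique solution $\xi(c',b')$ supported on $I$.
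- On this set, $\tilde x/2\le\xi\le2\tilde x$ and $c'\xi\le b'$, and $\xi$ is $L$-Lipschitz from $|\cdot|$ to $\|\cdot\|$.

Only the entries of $c'$ with $i\in I$ matter, and $\xi(\tilde c,b)=\tilde x$.

### 4.2 Cautious blocks and LP blocks

At the start of a stage the policy fixes a *planned mixture* for each of its periods. In each period a planned population is drawn independently from that mixture.

In stages $m<m_0$ the planned mixture is $s$. The constant $m_0$ depends only on $k,d,b,p,M,\varphi$. It is taken so large that from stage $m_0$ on we have $\delta<1/4$, $|\beta(t)|\le\min\{\delta,b_*/8\}$, and the uniform estimates of Chapter 5.

A later stage is a *cautious block* if $L>1/\delta$, or if $\tilde x$ is at distance more than $\delta^2$ from its value in the previous stage. The planned mixture is then $(1-\delta)\tilde x+\delta s$.

Every other stage is an *LP block*. Let $N_i$ be the number of times population $i$ was planned in the previous stage. The planned mixture is $s$ if that stage contained an alarm, as defined in Section 4.3, or if the event
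$$G=\{N_i\ge s_*\tilde x_iN/8\text{ for all }i\in I\}$$
fails.

Otherwise, for $i\in I$, let $\hat c_{ij}$ and $c^\circ_{ij}$ be the sample means of $Y_j$ and of $Y_j1\{Y_j\le N^{1/p}\}$ in the previous stage. If $|\hat c-\tilde c|>1/L$, put $\omega=1$ and plan $s$. If not, plan
$$(1-\omega)\,\xi\big(\hat c,\,b-\beta(t)\big)+\omega s,\qquad\omega=\min\Big\{1,\ \frac{16L}{b_*}\,|\hat c-c^\circ|^2\Big\}.\tag{6}$$
The weight $\omega$ pays for the bias caused by inserting a noisy estimate into the nonlinear map $\xi$.

### 4.3 Alarms and the complete policy

Put $\theta=s_*b_*/256$. There is an *alarm* in clock period $t$ if some cost component observed in an earlier clock period exceeds $\theta t$. During an alarm the agent samples population $0$. Otherwise it samples the planned population.

A small expected overdraft may remain. Let $\rho(n)\ge0$ be its supremum over all resources, all $f\in F_{p,M}$, and all initial segments of at most $n$ clock periods, counting only the cost and budget of clock periods. This sequence is deterministic and depends only on $k,d,b,p,M,\varphi$. Insert periods that sample population $0$, so that $\lceil\rho(n)/b_*\rceil$ of them precede clock period $n$. Their outcomes are ignored.

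We call the result the *Reserve Block Policy* (RBP).

**Theorem 3** *For $1<p\le2$, RBP is strictly feasible and consistent on $F_{p,M}$. At every nondegenerate $f\in F_{p,M}$,*
$$R_n(f)=\begin{cases}(\kappa(f)+o(1))\,n^{2-p}&\text{if }p<2,\\ O(\varphi(n)\log n)&\text{if }p=2.\end{cases}$$

For $p>2$ we have $F_{p,M}\subset F_{2,M^{2/p}}$, so the policy for $p=2$ applies.

## 5 Optimality of RBP

Call a stage $m\ge m_0$ *accurate* if all sample means of Section 4.1 are within $\ell^{-1/8}$ of their population values. The sampling blocks contain $m\ell$ periods, and the averaged variables are bounded by $\ell^{1/4}$. The Chernoff and Hoeffding inequalities bound the probability that the stage is inaccurate by $O(\exp(-K_3m\ell^{1/4}))=O(N^{-3})$, where $K_3>0$ does not depend on $f$.

For $r>0$, the moment bound gives
$$\mathbb P_i(Y_j>r)\le Mr^{-p},\quad\mathbb E_i[Y_j;Y_j>r]\le Mr^{1-p},\quad\mathbb E_i[Y_j^2;Y_j\le r]\le Mr^{2-p}.\tag{7}$$
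Every negative power of $\ell$ is eventually smaller than every power of $\delta$. Hence an accurate stage satisfies
$$|\tilde c-c|\le\delta^{10},\qquad\tilde\eta_{ij}\ge\mathbb E_i[Y_j^p;\,Y_j>\ell^{1/8}].\tag{8}$$

The sampling blocks do not depend on anything else the policy does. We condition on all their outcomes unless stated otherwise. This makes $\tilde x$, $L$, $\beta$ and the type of each block deterministic. Let $x_t$ be the mixture actually used in clock period $t$, and let $\bar x_t=\mathbb Ex_t$. In Section 5.1, all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $f\in F_{p,M}$ and in the outcomes we condition on.

### 5.1 Feasibility

#### 5.1.1 One period of an LP block

For a fixed resource $j$, define
$$\Gamma_t=\sum_i\bar x_{t,i}\,\mathbb E_i[Y_j;Y_j>\theta t]\;-\;b_j\sum_{r<t}\sum_i\bar x_{r,i}\,\mathbb P_i(Y_j>\theta t)\;-\;\beta_j(t).$$
The three terms are the expected large cost, the first-order saving from alarms, and the reserve rate. Each is $O(t^{1-p})$.

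**Lemma 3** *In each period $t$ of an accurate LP block, $\|\bar x_t-\tilde x\|=o(1)$ and*
$$(c\bar x_t)_j-b_j\le\Gamma_t+o(t^{1-p})+O(\delta^{-2}t^{2/p-2}).$$

*Proof.* **Step 1: estimation errors.** Imagine that an outcome of the planned population is generated in every period, and stays unseen during an alarm. Let $\mathcal G$ be generated by everything before stage $m-1$ and by the planned populations of stage $m-1$. Given $\mathcal G$, the planned outcomes of that stage are independent with their respective laws, and $G\in\mathcal G$.

Put $c^t_{ij}=\mathbb E_i[Y_j;Y_j\le\theta t]$ for all populations and resources. On $G$, for $i\in I$, let $D_{ij}$ be the mean of $Y_j1\{Y_j\le\theta t\}-c^t_{ij}$ over the $N_i$ planned outcomes. Define $c^\circ$ from these outcomes as well. Off $G$, put $D=0$ and $c^\circ=c^t$.

Let $\mathcal A$ be the event of an alarm in stage $m-1$ or in period $t$. On $G\setminus\mathcal A$, all these outcomes were seen and none exceeds $\theta t$. Thus $\hat c=c^t+D$ on that event.

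We have $\mathbb E[D\mid\mathcal G]=0$. Since $\tilde x_i\ge\delta$ on $I$, Eq. 7 gives
$$\mathbb E|D|^2=O(\delta^{-1}t^{1-p}),\qquad\mathbb E|c^\circ-c^t|^2=O(\delta^{-1}t^{2/p-2}),\qquad\mathbb P(\mathcal A)=O(t^{1-p}).\tag{9}$$
The middle bound includes both the variance and the squared truncation bias. For the last, $\mathcal A$ requires one of the first $2N$ samples to have a cost above $\theta N/2$.

Every planned mixture is at least $s_*/2$ times the vector $\tilde x$ of its own stage. In an LP block, the previous vector has weight at least $(1-\delta)\tilde x_i$ on each $i\in I$. The previous stage has $N/2$ periods, so the Chernoff bound gives $\mathbb P(G^c)=O(N^{-3})$.

By Eq. 7 and 8, $|c^t-\tilde c|\le1/(2L)$. The vector $v=\xi(c^t,b-\beta(t))$ is therefore well defined. It is deterministic and satisfies $\|v-\tilde x\|=o(1)$.

Let $w=\omega$ on $G\setminus\mathcal A$ and $w=1$ otherwise. When $w<1$, write $u=\xi(\hat c,b-\beta(t))$. Then $x_t=(1-w)u+ws$ and $\|u-v\|\le L|D|$. Chebyshev's inequality and Eq. 6 give
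$$\mathbb Ew\le\mathbb P(\mathcal A)+\mathbb P(G^c)+O(L^2)\big(\mathbb E|D|^2+\mathbb E|c^\circ-c^t|^2\big).\tag{10}$$
Since $\|x_t-\tilde x\|\le2w+L|D|+\|v-\tilde x\|$, the first claim follows.

**Step 2: a pathwise inequality.** Put $Z=(Dv)_j$ and $W=-\min\{Z,b_j/4\}$. Let $\Omega$ be the event that a cost of resource $j$ seen before clock period $t$ exceeds $\theta t$. We claim that
$$(c^tx_t)_j-b_j\le W-\beta_j+2L|c^\circ-c^t|^2-1_\Omega\,(b_j-\beta_j-|Z|).\tag{11}$$

On $\Omega$ the left side equals $-b_j$, and the claim follows from $W\ge-|Z|$. Off $\Omega$ with $w=1$, the agent uses $s$ or population $0$. The left side is then at most $-b_j/2\le W-\beta_j$.

If $w<1$, then $\hat cu\le b-\beta$ gives
$$(c^tu)_j-b_j\le-\beta_j-(Du)_j\le W-\beta_j+L|D|^2.$$
We mix this with $s$ and use $W\ge-b_j/4$ and $\beta_j\le b_j/8$ to obtain
$$(c^tx_t)_j-b_j\le W-\beta_j+L|D|^2-wb_j/8.$$
Finally, $L|D|^2\le2L|\hat c-c^\circ|^2+2L|c^\circ-c^t|^2$, and the first term equals $wb_*/8$. This proves Eq. 11.

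**Step 3: expectations.** We use the following consequence of Bennett's inequality [14]. If $Z$ is a sum of independent centered variables, each at most $h$, with total variance at most $V$, then
$$\mathbb P(Z\ge z)\le\big(eV/(hz)\big)^{z/h}\qquad(z>0).$$
Given $\mathcal G$, on $G$, each summand of our $Z$ is at most $v_i\theta t/N_i\le32\theta/s_*=b_*/8$. We may take $V=O(t^{1-p})$ by Eq. 7. Integrating the tail from $z=b_*/4$ and using $\mathbb EZ=0$ gives
$$\mathbb EW=\mathbb E(Z-b_j/4)^+=O(V^2)=o(t^{1-p}).$$

Next, let $E_r$ be the event that the planned outcome of period $r$ has $Y_j>\theta t$. Then $\Omega\subset\bigcup_{r<t}E_r$. We bound $\mathbb E[|Z|;E_r]$ in three cases.

- If $r$ precedes stage $m-1$, then $E_r\in\mathcal G$, and $\mathbb E[|Z|\mid\mathcal G]\le\sqrt V$.
- If $r$ lies in stage $m$, then $Z$ is already determined, and $E_r$ has conditional probability $O(t^{-p})$.
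- If $r$ lies in stage $m-1$, its truncated cost is zero on $E_r$, so its own summand in $Z$ is $O(1/N)$. The other summands are independent of $E_r$ given $\mathcal G$.

In each case $\mathbb E[|Z|;E_r]=O\big(t^{-p}(\sqrt V+1/N)\big)$. Summing over $r$ gives $\mathbb E[|Z|;\Omega]=o(t^{1-p})$.

Two given periods both have a cost above $\theta t$ with probability $O(t^{-2p})$. Bonferroni's inequality gives
$$\mathbb P(\Omega)\ge\sum_{r<t}\sum_i\bar x_{r,i}\,\mathbb P_i(Y_j>\theta t)-O(t^{2-2p}).$$
Also $\beta_j\mathbb P(\Omega)=O(t^{2-2p})$. Take expectations in Eq. 11, use Eq. 9, and add $((c-c^t)\bar x_t)_j$ to both sides. ∎

#### 5.1.2 Summing over periods

**Lemma 4** *If $p<2$, then $\rho(n)=o(n^{2-p})$. If $p=2$, then $\rho(n)=O(\varphi(n)\log n)$.*

*Proof.* Let $U$ count the clock periods up to $n$ that lie in inaccurate stages or in stages before $m_0$. These periods cause an overdraft $O(U)$. Averaged over the sampling blocks, $\mathbb EU=O(1)$.

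In an accurate cautious block, Eq. 8 gives $c\bar x_t\le(1-\delta/4)b$, since alarms only lower the cost. There too $\|\bar x_t-\tilde x\|=o(1)$, since an alarm has probability $O(t^{1-p})$.

If $p=2$, Lemma 3 bounds the overdraft of each accurate LP block, or any initial part of it, by $O(\delta_m^{-2})=O(h_m)$. Summing over stages proves this case.

Now let $p<2$. Then $2/p-2<1-p$, so both error terms of Lemma 3 are $o(t^{1-p})$. Let $U'$ count the periods up to $n$ in accurate cautious blocks, and let $\delta$ refer to the stage containing $n$. Since $|\Gamma_t|=O(t^{1-p})$, the overdraft of resource $j$ after $n$ clock periods is at most
$$\sum_{t\le n}\Gamma_t+o(n^{2-p})+O(U)-\delta b_*U'/8.\tag{12}$$
We show that this is at most $o(n^{2-p})+O(U)$. The first sum is $O(n^{2-p})$, so the claim is immediate if $U$ or $U'$ exceeds $n/\log n$. Assume that neither does.

Fix $\varepsilon\in(0,1)$, and let $x$ be the vector $\tilde x$ of the stage containing $\lceil\varepsilon n\rceil$. Only boundedly many later stages begin by time $n$. For large $n$ each is an accurate LP block, except possibly a last one that has run for at most $n/\log n$ periods. At the start of an LP block, $\tilde x$ moves by $o(1)$. Therefore both $\tilde x$ and $\bar x_t$ are within $o(1)$ of $x$ in all but $\varepsilon n+o(n)$ of the first $n$ periods.

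Let $e_t=\|\bar x_t-x\|+\|\tilde x-x\|$, with $\tilde x$ taken from the stage containing $t$. Then $e_t\le4$ and $\sum_{t\le n}e_t=O(\varepsilon n)$ for large $n$. Replacing all these mixtures by $x$ changes $\sum_t\Gamma_t$ by
$$O\Big(\sum_{t\le n}e_tt^{1-p}+\sum_{r<t\le n}e_rt^{-p}\Big)=O\big((\varepsilon n)^{2-p}\big).$$

After the replacement, the first two terms of $\Gamma_t$ sum to
$$\sum_ix_i\,\mathbb E_i\sum_{t\le n}\big(Y_j-b_j(t-1)\big)1\{Y_j>\theta t\}.$$
Fix $Y_j=y$ and let $\nu$ be the number of $t\le n$ with $\theta t<y$. The inner sum equals
$$\nu\big(y-b_j(\nu+1)/2\big)+b_j\nu.$$
If $\nu<n$, then $y\le\theta(\nu+1)$ and the first term is nonpositive. If $\nu=n$, the first term is at most $n(y-b_jn/2)^+$. Also $\nu\le y/\theta$. Put $H=\sum_ix_i\,\mathbb E_i[Y_j^p;Y_j>b_jn/2]$. By Eq. 4, the two terms sum to at most
$$n\sum_ix_i\,\mathbb E_i(Y_j-b_jn/2)^++O(1)\ \le\ \gamma_p(b_j/2)^{1-p}H\,n^{2-p}+O(1).$$

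For large $n$, every truncation level $\ell^{1/8}$ used so far is below $b_jn/2$. Eq. 8 then gives $\sum_ix_i\tilde\eta_{ij}\ge H$ in every accurate stage. By Eq. 5, the reserve rates after the replacement sum to at least
$$\gamma_p(b_j/2)^{1-p}H\,n^{2-p}-O(1+U).$$

The main terms cancel, so Eq. 12 is at most $O((\varepsilon n)^{2-p})+o(n^{2-p})+O(U)$. Average over the sampling blocks, let $n\to\infty$ and then $\varepsilon\to0$. Taking the maximum over shorter initial segments preserves the bound $o(n^{2-p})$. ∎

Any initial segment of RBP consists of the first $n$ clock periods for some $n$, some sampling periods, and at least $\rho(n)/b_*$ free periods. The sampling periods are within budget in expectation, and the free periods save at least $\rho(n)$ of every resource. Hence RBP is strictly feasible.

By Lemma 4, the number of inserted periods is $o(n^{2-p})$ if $p<2$ and $O(\varphi(n)\log n)$ if $p=2$. In the latter case the proof also gives $O(\log^2n)$, since $h_m\le m$. The inserted periods therefore have density zero.

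### 5.2 Convergence to optimum

Fix any $f\in F_{p,M}$. Apply Eq. 9 with $t=N$, Chebyshev's inequality and the Borel–Cantelli lemma. Almost surely, all sufficiently late stages are accurate and contain no alarm. All sufficiently late LP blocks also satisfy $G$, $|\hat c-c|\le\delta^{10}$ and $|c^\circ-c|\le\delta^{10}$.

In these LP blocks $L\le1/\delta$, so $\omega\to0$ and $\|x_t-\tilde x\|\to0$. The last limit also holds in cautious blocks. The truncation levels tend to infinity, so $(\tilde\mu,\tilde c)\to(\mu,c)$. By Lemma 1, RBP is consistent.

### 5.3 Growth of regret

Fix a nondegenerate $f$. Constants may now depend on $f$. Stages that are inaccurate, or that follow an inaccurate stage, contribute $O(1)$ to the regret after averaging over the sampling blocks.

In every other sufficiently late stage, $(I,J)=(I^*,J^*)$ and $L=O(1)$. Both the current and the previous $\tilde x$ are within $O(\delta^{10})$ of $x^*$, so the stage is an LP block. Along these stages $\tilde\eta\to\eta$.

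Suppose $p<2$. For a fixed law with finite $p$-th moment, dominated convergence improves Eq. 7 to
$$\mathbb P_i(Y_j>r)=o(r^{-p}),\qquad\mathbb E_i[Y_j^2;Y_j\le r]=o(r^{2-p}).$$
In the notation of Lemma 3, $\mathbb P(\mathcal A)$ and $\mathbb E|D|^2$ are therefore $o(t^{1-p})$. By Eq. 9 and 10, so is $\mathbb Ew$. If $p=2$, all three are $O(\delta^{-1}/t)$.

When $w<1$, the mixture $u$ is supported on $I^*$. For $j\in J^*$, the inequality $c^t\le c$ gives
$$(b-cu)_j=\beta_j+\big((\hat c-c)u\big)_j\le\beta_j+(Dv)_j+L|D|^2.$$
Costs are nonnegative, so $D\ge-c$ entrywise and $-w(Dv)_j\le w|c|$. By Eq. 2, in all cases,
$$z^*-\mu\cdot x_t\le\lambda\cdot\beta(t)+\lambda\cdot Dv+O(|D|^2+w).$$
The term $\lambda\cdot Dv$ has mean zero.

If $p<2$, the expected regret of period $t$ is thus at most $((2-p)\kappa(f)+o(1))t^{1-p}$. Summing and adding the inserted periods gives $R_n(f)\le(\kappa(f)+o(1))n^{2-p}$. Theorem 2(b) gives the reverse inequality.

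If $p=2$, then $\beta=0$ and each stage contributes $O(\delta_m^{-1})=O(h_m)$. With the inserted periods this gives $O(\varphi(n)\log n)$. Theorem 3 is proved. ∎

### 5.4 An example

Let population $0$ have reward $0$, and let population $1$ have reward $1$ and cost $1$ in every sample. The budget is $1/2$, and the agent knows only that $\mathbb EY^{3/2}\le2$. Then $x_1^*=1/2$, $\lambda=1$ and $\eta_1=1$. The optimal regret of a strictly feasible consistent policy is
$$\Big(\frac{2}{3\sqrt3}+o(1)\Big)\sqrt n.$$
No reward or cost in this instance is random. The leading term is entirely budget held back against costs that never occur.

## 6 Conclusion

With unknown unbounded costs, the asymptotic and the strict cost constraint lead to different problems. The first allows consistency under finite means alone. For monotone classes, the second allows it for every budget exactly when the costs are uniformly integrable. Under a known moment bound of order $1<p<2$, the optimal regret of strictly feasible consistent policies at nondegenerate instances is $(\kappa+o(1))n^{2-p}$. From $p=2$ on, the polynomial loss at these instances disappears.

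The regret results are asymptotic for each fixed instance. At degenerate instances RBP remains strictly feasible and consistent, and Theorem 2(a) applies under its stated conditions, but we have not determined the optimal regret there.

## References

[1] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58:527–535, 1952.

[2] A. Burnetas and O. Kanavetas. Adaptive policies for sequential sampling under incomplete information and a cost constraint. arXiv:1201.4002, 2012.

[3] S. Hulst. *Asymptotically optimal multi-armed bandit policies under a strict cost constraint*. Bachelor thesis, Leiden University, 2023.

[4] A. Burnetas, O. Kanavetas, and M. Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. *Probability in the Engineering and Informational Sciences*, 31(3):284–310, 2017.

[5] A. Burnetas, O. Kanavetas, and M. Katehakis. Optimal data driven resource allocation under multi-armed bandit observations. arXiv:1811.12852.

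[6] X. Liu, B. Li, P. Shi, and L. Ying. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. arXiv:2102.05295, 2021.

[7] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.

[8] E. C. Elumar, C. Tekin, and O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.

[9] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

[10] S. Cayci, A. Eryilmaz, and R. Srikant. Budget-constrained bandits over general cost and reward distributions. *AISTATS*, 2020.

[11] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

[12] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

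[13] J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics*, 27, 1956.

[14] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.
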